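# A Short Proof of a Corrected Oracle Inequality for Variance-Guided Regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** heteroscedasticity | high dimensionality | Lasso | nonconvex loss | oracle inequality

## ABSTRACT

Liu and Lu state that their penalized mean–variance estimator comes within order $(s\log p)/n$ of the risk of the best sparse pair, with probability at least $1-Cp^{-c}$, when the errors have four finite moments. We show that this statement is false, so it cannot be proved at its printed strength. Its conclusion forces the errors to be sub-Gaussian, and it fails even for bounded errors when the coefficients are large. We then prove the same conclusion for sub-Gaussian errors, bounded covariates, a positive scale index, and true and oracle coefficients of bounded $\ell_1$ norm. The estimator needs no norm constraint, and the true coefficients need not be sparse. The proof is self-contained. A union bound over one lattice replaces symmetrization, contraction, concentration of suprema, and peeling.

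## 1 | Introduction

Fitting the scale of a response together with its mean makes the Gaussian quasi-likelihood nonconvex. Risk bounds for $\ell_1$-penalized likelihoods have followed two routes. One controls an empirical process on shrinking $\ell_1$ balls and reaches the fast rate $(s\log p)/n$, at the cost of substantial machinery [1, 2]. The other counts lattice points. It is elementary, but yields the slow rate $\sqrt{(\log p)/n}$ [3, 4]. Here we obtain the fast rate by the second route.

The setting is that of Liu and Lu [5]. We observe i.i.d. copies $(X_i,Y_i)$, $i=1,\dots,n$, of a pair satisfying

$$Y=X^\top\beta^0+(X^\top\gamma^0)\,\varepsilon, \tag{1}$$

where $X\in\mathbb R^p$ has first coordinate 1, $\mathbb E(\varepsilon\mid X)=0$, and $\mathbb E(\varepsilon^2\mid X)=1$. Their main theorem is an oracle inequality for the variance-guided (VarGuid) estimator of $\theta^0=(\beta^0,\gamma^0)$.

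We make two contributions. First, we give counterexamples to that theorem as stated. Second, we give a short proof of a corrected theorem with the same rate, the same form of probability bound, and the same constant 1 in front of the oracle risk. Section 2 states the results and relates them to earlier work, and Section 3 concludes. Complete proofs are in Appendices A and B.

## 2 | The VarGuid Estimator and Its Risk

### 2.1 | Loss Function and Notation

For $\theta=(\beta,\gamma)\in\mathbb R^{2p}$, the loss and penalty are

$$\ell_\theta=\frac{(Y-X^\top\beta)^2}{2(X^\top\gamma)^2}+\log|X^\top\gamma|,\qquad N(\theta)=\lambda_\beta\|\beta\|_1+\lambda_\gamma\|\gamma\|_1 .$$

Let $P$ denote expectation over a generic observation and $P_n$ the sample average. Put $R(\theta)=P\ell_\theta$ and $Q_n(\theta)=P_n\ell_\theta+N(\theta)$. The estimator $\hat\theta$ is any minimizer of $Q_n$ over the parameter set $\Theta$. The oracle pair $\theta^*$ minimizes $R$ over $\Theta$ subject to $\|\beta\|_0\le s_\beta$ and $\|\gamma\|_0\le s_\gamma$.

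Write $s=s_\beta+s_\gamma$, $\Sigma=PXX^\top$, $\hat\Sigma=P_nXX^\top$, and $\delta=\sqrt{(\log p)/n}$. Throughout, $p\ge2$ and $\log p\le n$; for larger $p$ the target rate exceeds 1. Since the design is random, the restricted eigenvalue condition [6] is an event:

$$\mathrm{RE}(s,\kappa):\qquad b^\top\hat\Sigma b\ge\kappa^2\|b_S\|_2^2\quad\text{whenever } |S|\le s \text{ and } \|b_{S^c}\|_1\le3\|b_S\|_1 .$$

### 2.2 | Theoretical Guarantees

We begin with the hypotheses used in [5].

**Assumption 1** (Original conditions).

i. $\mathbb E\|X\|_2^2$ and $\mathbb EY^2$ are finite.

ii. $\mathbb E\varepsilon^4$ is finite.

iii. Each $\theta\in\Theta$ has $|X^\top\gamma|\ge c_\eta>0$ almost surely.

iv. A restricted eigenvalue condition of order $s$ holds.

Theorem 1 of [5] asserts that Assumption 1 and $\lambda_\beta,\lambda_\gamma\asymp\delta$ imply

$$R(\hat\theta)-R(\theta^*)\le C_*\,\frac{s\log p}{n}\quad\text{with probability at least } 1-Cp^{-c}. \tag{2}$$

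Here $c,C>0$ are universal, and $C_*$ is the implied constant, which does not depend on $n$ or $p$.

We test this assertion in the following *uniform design*. The covariates $X_2,\dots,X_p$ are independent, uniform on $[-1,1]$, and independent of $\varepsilon$. The true scale is $\gamma^0=\mathbf e_1$, where $\mathbf e_j$ is the $j$th coordinate vector. The set $\Theta$ consists of all $\theta$ with $|X^\top\gamma|\ge1/2$ almost surely. The penalties lie in $[\delta/a,a\delta]$ for an arbitrary fixed $a\ge1$.

In this design $\Sigma\succeq I/3$, and $\mathrm{RE}(s,1/2)$ has probability at least $1-1/p$ when $s\delta\le1/576$ (Appendix B).

**Proposition 1** (Sub-Gaussian errors are necessary). *In the uniform design, let $\beta^0=0$, so that $s=1$, and fix the law of $\varepsilon$. Suppose there are $C_*,C,c>0$, possibly depending on this law and on $a$, such that for all $n$ and $p$,*

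$$\Pr\{\mathrm{RE}(1,1/2)\text{ holds and } R(\hat\theta)-R(\theta^*)>C_*\delta^2\}\le Cp^{-c}.$$

*Then $\varepsilon$ is sub-Gaussian. For standardized Student $t_5$ errors, which have a finite fourth moment, the displayed bound fails along $p=n^k$ for every integer $k>5/(2c)$.*

Proposition 1 disproves (2) under Assumption 1. The next result shows that light tails alone do not repair it.

**Proposition 2** (Large coefficients defeat the estimator). *In the uniform design, let $\varepsilon$ be a random sign, $p=n$, and $\beta^0=n(\mathbf e_2+\dots+\mathbf e_{k+1})$ for a fixed integer $k\ge9a^4$, so that $s=k+1$. For all large $n$, almost surely,*

$$R(\hat\theta)-R(\theta^*)\ge\frac1{6k}.$$

These examples motivate the following conditions.

**Assumption 2** (Corrected conditions).

i. $\|X\|_\infty\le K$ almost surely.

ii. $\mathbb E\{\exp(\varepsilon^2/\nu^2)\mid X\}\le2$.

iii. $\Theta$ is convex and contains $\theta^0$, and each $\theta\in\Theta$ has $X^\top\gamma\ge c_\eta>0$ almost surely.

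iv. $\|\theta^0\|_1\le B$ and $\|\theta^*\|_1\le B$.

Condition (iii) allows $\Theta$ to be the whole unbounded set $\{\theta:X^\top\gamma\ge c_\eta\text{ a.s.}\}$. When $X$ has connected support, positivity only fixes the sign of $\gamma$, which affects neither $Q_n$ nor $R$. For discrete covariates it is a real restriction. Condition (iv) places no constraint on $\hat\theta$.

**Theorem 1** (Corrected oracle inequality). *Let Assumption 2 hold and fix $r\ge1$. There are constants $A$ and $C_*$, depending only on $K,\nu,c_\eta,B,r$, with the following property. Suppose that*

$$\lambda:=\min(\lambda_\beta,\lambda_\gamma)\ge A\delta,\qquad \max(\lambda_\beta,\lambda_\gamma)\le r\lambda .$$

*Then, outside an event of probability at most $7/p$, the condition $\mathrm{RE}(s,\kappa)$ implies that every minimizer $\hat\theta$ satisfies*

$$R(\hat\theta)-R(\theta^*)\le C_*\frac{s\lambda^2}{\kappa^2}.$$

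The proof in Appendix A first bounds the loss from below by a function with bounded derivatives. Markov's inequality controls the resulting empirical process on a lattice of mesh $\delta$, and convexity in each coordinate extends the bound between lattice points. The rest is the Lasso cone argument, preceded by a comparison of $\hat\theta$ with one point on the segment from $\theta^*$ to $\hat\theta$.

*Remark 1.* Taking $\lambda=A\delta$ gives (2) with $C=7$ and $c=1$. No further relation between $s$, $n$, and $p$ is required. The proof applies to any fixed $\theta^*\in\Theta$ with $\|\theta^*\|_0\le s$ and $\|\theta^*\|_1\le B$.

*Remark 2.* The proof outline in [5] relies on the bound $\sup_\theta|(P_n-P)\ell_\theta|=O_p(\delta)$. In the uniform design this supremum is almost surely infinite. Indeed, along $\theta=(x\mathbf e_2,\mathbf e_1)$ the difference is a quadratic in $x$ with nonzero leading coefficient. We have not seen the Supporting Information of [5]; the counterexamples concern the statement itself.

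#### 2.2.1 | Novelty and Relation to Earlier Proofs

We know of no earlier valid proof of a fast rate for this estimator. The closest general results are those of Städler, Bühlmann, and van de Geer [1] and van de Geer [2]. The former work on a bounded parameter set and lose powers of $\log n$. The latter removes those powers using symmetrization, a deviation inequality for suprema, multivariate contraction derived from generic chaining, and peeling. Maurer's inequality [7] simplifies the contraction step but leaves the other three. Lemma 1 below replaces all four. It uses two derivatives of the loss, whereas the process bound in [2] also covers nonsmooth Lipschitz losses.

The lattice, its counting bound, and rounding to the vertices of a cell come from Barron, Huang, Li, and Luo [3] and Chatterjee and Barron [4], in the tradition of Maurey's sampling argument. Our convexity step is a deterministic form of the rounding in [4]. We center the lattice at the comparison parameter rather than at the origin. The error is then proportional to the $\ell_1$ distance from that parameter, with no additive remainder, and this gives the fast rate.

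Elsener and van de Geer [8] obtain leading constant 1 for nonconvex losses from a two-point margin condition and a deviation bound that includes a curvature term. Step 2 of our proof adapts this idea and derives the curvature it needs. Step 3 is the standard argument of [6]. That a single outlier can rule out exponential confidence is familiar from mean estimation [9].

## 3 | Conclusions

The oracle inequality of [5] is false under its stated hypotheses and has an elementary proof under Assumption 2. For the stated confidence level, sub-Gaussian tails are necessary, and the coefficient bound cannot simply be deleted. We have not shown that conditions (i), (iii), and (iv) of Assumption 2 are the weakest possible. Nor do we treat the rate under four moments at a weaker confidence level, which Proposition 1 does not exclude.

## Appendix A | Proof of Theorem 1

Here $C$ denotes a constant, changing from line to line, that depends only on $K,\nu,c_\eta,B,r$. The almost sure bounds in Assumption 2 hold on the whole support of $X$, and hence for all $\theta\in\Theta$ at once.

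### A.1 | A Minorant of the Loss

Put $\sigma=X^\top\gamma^0\in[c_\eta,KB]$ and $\rho=c_\eta/(KB)\le1$. For $\Delta=(\Delta_\beta,\Delta_\gamma)$, define

$$\zeta(\Delta)=\frac{(X^\top\Delta_\beta,\;X^\top\Delta_\gamma)}{\sigma}\in\mathbb R^2,\qquad \|\Delta\|_P^2=P|\zeta(\Delta)|^2,\qquad z_\theta=\zeta(\theta-\theta^0).$$

Then $|\zeta(\Delta)|\le(K/c_\eta)\|\Delta\|_1$. For $z=(u,v)$, write $t=1+v$ and $q(z)=|z|^2/(1+|z|^2)$. If $\theta\in\Theta$, then $z_\theta$ lies in the half-plane $t\ge\rho$, and

$$\ell_\theta-\ell_{\theta^0}=f(z_\theta,\varepsilon),\qquad R(\theta)-R(\theta^0)=PD(z_\theta),$$

where

$$f(z,\varepsilon)=\frac{(\varepsilon-u)^2}{2t^2}+\log t-\frac{\varepsilon^2}2,\qquad D(z)=\frac{u^2}{2t^2}+\Big(\frac1{2t^2}+\log t-\frac12\Big). \tag{3}$$

Since $(\varepsilon-u)^2\ge u^2/2-\varepsilon^2$, on this half-plane we have

$$f\ge \frac{u^2}{4t^2}+\log t-\frac{\varepsilon^2}{\rho^2}.$$

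The sum of the first two terms tends to infinity as $|z|\to\infty$ with $t\ge\rho$. We can therefore fix $M\ge4rBK/c_\eta$ such that $f\ge1-(\varepsilon^2-1)/\rho^2$ at all points of the half-plane outside the compact convex set

$$\mathcal K=\{z:t\ge\rho,\ |z|\le M\}.$$

Take a smooth $\chi:\mathbb R^2\to[0,1]$ that equals 1 on $\mathcal K$ and has compact support in $\{t>0\}$. Define

$$g=\chi f+(1-\chi)\{1-(\varepsilon^2-1)/\rho^2\},\qquad g_\theta=g(z_\theta,\varepsilon).$$

Then $g\le f$ on the half-plane, with equality on $\mathcal K$. Moreover, $g$ is a quadratic polynomial in $\varepsilon$ whose coefficients are smooth in $z$ and constant outside a compact set. Hence, with $w=1+\varepsilon^2$,

$$|g|+|\nabla_zg|+\|\nabla_z^2g\|\le Cw\quad\text{on }\mathbb R^2. \tag{4}$$

The bracket in (3) is positive except at $t=1$, where it vanishes. So $D$ vanishes at $0$ and is positive elsewhere, and $\nabla^2D(0)=\operatorname{diag}(1,2)$. By Taylor's theorem near $0$ and compactness away from $0$, there is $c_0\in(0,1]$ such that on the support of $\chi$,

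$$c_0|z|^2\le D(z)\le C|z|^2,\qquad \nabla^2D(z)\succeq\big(\tfrac12-C|z|^2\big)I. \tag{5}$$

In particular,

$$Pg_\theta=P(\chi D+1-\chi)(z_\theta)\ge c_0\,Pq(z_\theta). \tag{6}$$

### A.2 | The Lattice Bound

**Lemma 1** (Uniform deviation). *For each $\alpha\in(0,1]$ there is $L$, depending only on $\alpha,K,\nu,c_\eta,B,r$, such that for any fixed $\theta$, with probability at least $1-3/p$,*

$$|(P_n-P)(g_{\theta+\Delta}-g_\theta)|\le\alpha\,Pq(\zeta(\Delta))+L\delta\|\Delta\|_1\quad\text{for all }\Delta\in\mathbb R^{2p}.$$

*Proof.* Fix a sign, and put

$$W=\pm(g_{\theta+\Delta}-g_\theta),\qquad F(\Delta)=(P_n-P)W-\alpha Pq(\zeta(\Delta)).$$

By (4), $|W|\le Cw$ and $W^2\le Cw^2q(\zeta(\Delta))$. Apply $e^x\le1+x+x^2e^{|x|}$, and use Assumption 2(ii) conditionally on $X$. For a sufficiently small $\tau>0$ that does not depend on $\Delta$,

$$\log Pe^{\tau W}\le\tau PW+C\tau^2Pq(\zeta(\Delta))\le\tau\{PW+\alpha Pq(\zeta(\Delta))\}.$$

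Independence now gives $\mathbb Ee^{n\tau F(\Delta)}\le1$.

*On the lattice.* At most $(4p)^m$ points of $\delta\mathbb Z^{2p}$ have $\ell_1$ norm $m\delta$, since each is reached from $0$ in $m$ coordinate steps. At each such point, Markov's inequality gives $\Pr\{F>5m\delta^2/\tau\}\le p^{-5m}$. Also $F(0)=0$. Thus, except with probability $\sum_{m\ge1}(4p^{-4})^m\le1/p$,

$$F(\Delta)\le(5\delta/\tau)\|\Delta\|_1\quad\text{for all }\Delta\in\delta\mathbb Z^{2p}. \tag{7}$$

*Between lattice points.* By Markov's inequality, $P_n\varepsilon^2\le2\nu^2$ except with probability $2^ne^{-2n}\le1/p$. On this event, (4) and the boundedness of $\nabla^2q$ give a constant $L_0$ such that $|\partial_j^2F|\le2L_0$ everywhere, for every $j$.

On a lattice cell $\prod_j[h_j,h_j+\delta]$, the norm $\|\Delta\|_1$ is linear. Therefore

$$F(\Delta)-(5\delta/\tau)\|\Delta\|_1-L_0\sum_j(\Delta_j-h_j)(h_j+\delta-\Delta_j)$$

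is convex in each coordinate separately. It is nonpositive at the vertices by (7), and hence on the whole cell. Finally,

$$(\Delta_j-h_j)(h_j+\delta-\Delta_j)\le\delta\operatorname{dist}(\Delta_j,\delta\mathbb Z)\le\delta|\Delta_j|.$$

So $F(\Delta)\le(5/\tau+L_0)\delta\|\Delta\|_1$ for all $\Delta$. The two signs and the bound on $P_n\varepsilon^2$ cost $3/p$ in total. ∎

### A.3 | The Oracle Inequality

We will choose $\alpha\le c_0/2$ in Step 2 and $A\ge2L$ in Step 3. The constants $C$ and $C_1$ below depend on neither choice.

Hoeffding's inequality bounds by $2\exp\{-nx^2/(2K^4)\}$ the probability that a given entry of $\hat\Sigma-\Sigma$ exceeds $x$ in absolute value. Hence, except with probability $2p^{-5/2}\le1/p$,

$$\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le3K^2\delta. \tag{8}$$

Work on the event where (8) holds and Lemma 1 holds at both $\theta^0$ and $\theta^*$. Its probability is at least $1-7/p$.

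**Step 1: Localization.** From $Q_n(\hat\theta)\le Q_n(\theta^0)$ and $g\le f$, we get $P_ng_{\hat\theta}+N(\hat\theta)\le N(\theta^0)$. Since $g_{\theta^0}=0$ and $L\delta\le\lambda/2$, Lemma 1 and (6) give

$$P_ng_{\hat\theta}\ge\tfrac12c_0Pq(z_{\hat\theta})-\tfrac12N(\hat\theta)-\tfrac12N(\theta^0).$$

Therefore $c_0Pq(z_{\hat\theta})+N(\hat\theta)\le3N(\theta^0)\le3rB\lambda$. It follows that

$$\|\hat\theta\|_1\le3rB,\qquad z_{\hat\theta}\in\mathcal K,\qquad \|\hat\theta-\theta^0\|_P^2\le(1+M^2)Pq(z_{\hat\theta})\le C\lambda. \tag{9}$$

**Step 2: Comparison along a segment.** We may assume $R(\hat\theta)>R(\theta^*)$. Put $\Delta=\hat\theta-\theta^*$ and $\theta_\omega=\theta^*+\omega\Delta$ for $\omega\in[0,1]$. Then $\|\Delta\|_1\le4rB$, and convexity gives $\theta_\omega\in\Theta$ and $z_{\theta_\omega}\in\mathcal K$. By (5) and (9),

$$c_0\|\theta^*-\theta^0\|_P^2\le R(\theta^*)-R(\theta^0)\le R(\hat\theta)-R(\theta^0)\le C\lambda.$$

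Thus $P|z_{\theta_\omega}|^2\le C\lambda$ on the whole segment. The Hessian bound in (5) yields, for some $C_1\ge1$,

$$\frac{d^2}{d\omega^2}R(\theta_\omega)\ge\tfrac12\|\Delta\|_P^2-C\lambda\|\Delta\|_1^2\ge\tfrac12\|\Delta\|_P^2-C_1N(\Delta).$$

Now fix $\omega=1/(5C_1)$ and $\alpha=\min(c_0/2,\omega/32)$, and write $Q=R+N$. A function with $\psi''\ge m$ on $[0,1]$ satisfies $\psi(\omega)\le(1-\omega)\psi(0)+\omega\psi(1)-\omega(1-\omega)m/2$. Together with the convexity of $N$, this gives

$$(1-\omega)\Big\{Q(\hat\theta)-Q(\theta^*)+\frac\omega4\|\Delta\|_P^2-\frac{N(\Delta)}{10}\Big\}\le Q(\hat\theta)-Q(\theta_\omega).$$

Because $Q_n(\hat\theta)\le Q_n(\theta_\omega)$ and $g=f$ on $\mathcal K$, the right side is at most $|(P_n-P)(g_{\hat\theta}-g_{\theta_\omega})|$. Lemma 1 at $\theta^*$, applied to $\Delta$ and $\omega\Delta$, bounds this by $2\alpha\|\Delta\|_P^2+2L\delta\|\Delta\|_1$. Since $1-\omega\ge1/2$,

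$$Q(\hat\theta)-Q(\theta^*)+\frac\omega8\|\Delta\|_P^2\le\frac{N(\Delta)}{10}+4L\delta\|\Delta\|_1. \tag{10}$$

**Step 3: The cone.** Let $T^2=\Delta_\beta^\top\hat\Sigma\Delta_\beta+\Delta_\gamma^\top\hat\Sigma\Delta_\gamma$. By (8), $\sigma\le KB$, and $\|\Delta\|_1\le4rB$,

$$T^2\le K^2B^2\|\Delta\|_P^2+12rBK^2\delta\|\Delta\|_1.$$

Set $c_1=\omega/(8K^2B^2)$ and $A=10(4L+12c_1rBK^2)$. Then (10) implies

$$Q(\hat\theta)-Q(\theta^*)+c_1T^2\le N(\Delta)/5.$$

Let $S$ be the union of the supports of $\beta^*$ and $\gamma^*$, so $|S|\le s$. Let $\Delta_S$ be the restriction of both blocks of $\Delta$ to $S$. Since $N(\theta^*)-N(\hat\theta)\le N(\Delta_S)-N(\Delta_{S^c})$,

$$0<R(\hat\theta)-R(\theta^*)+c_1T^2\le\tfrac65N(\Delta_S)-\tfrac45N(\Delta_{S^c}). \tag{11}$$

Let $b\in\{\Delta_\beta,\Delta_\gamma\}$ be the block that contributes more to $N(\Delta_S)$, and let $\lambda_b$ be its penalty level. By (11),

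$$\lambda_b\|b_{S^c}\|_1\le\tfrac32N(\Delta_S)\le3\lambda_b\|b_S\|_1.$$

So $\mathrm{RE}(s,\kappa)$ applies to $b$ and gives $N(\Delta_S)\le2r\lambda\|b_S\|_1\le2r\lambda\sqrt s\,T/\kappa$. Substituting in (11) and maximizing over $T$,

$$R(\hat\theta)-R(\theta^*)\le\frac{12r\lambda\sqrt s}{5\kappa}\,T-c_1T^2\le\frac{2r^2}{c_1}\cdot\frac{s\lambda^2}{\kappa^2}.\qquad∎$$

## Appendix B | Proofs of the Counterexamples

In the uniform design, $\theta\in\Theta$ means $|\gamma_1|\ge1/2+\sum_{j\ge2}|\gamma_j|$. Changing the sign of $\gamma$ if necessary, we may assume $1/2\le X^\top\gamma\le2\gamma_1$. Formula (3) applies with $u=X^\top(\beta-\beta^0)$ and $t=X^\top\gamma$. In both propositions $\theta^0$ is sparse, so $D\ge0$ gives $R(\theta^*)=R(\theta^0)$.

On the event (8), with $K=1$, every $b$ in the restricted eigenvalue cone satisfies

$$b^\top\hat\Sigma b\ge\tfrac13\|b\|_2^2-3\delta\|b\|_1^2\ge\big(\tfrac13-48s\delta\big)\|b_S\|_2^2.$$

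Hence $\mathrm{RE}(s,1/2)$ has probability at least $1-1/p$ when $s\delta\le1/576$.

### B.1 | Proof of Proposition 1

Suppose $\delta\le\min(1/a,1/576)$ and $\sqrt{\log p}\ge6a$. Put $m=|\varepsilon_1|/\sqrt n$ and $m_0=20000$, and consider the event

$$E=\Big\{m\ge m_0,\ \ \sum_{i\ge2}\varepsilon_i^2\le2n\Big\}.$$

We claim that on $E$ every minimizer has excess risk greater than 1. First, the feasible point $(0,m\mathbf e_1)$ satisfies

$$Q_n(0,m\mathbf e_1)\le\frac{m^2+2}{2m^2}+\log m+m\le2m.$$

Now let $\theta$ have excess risk at most 1. By symmetry, $X^\top\gamma\ge\gamma_1$ with probability at least $1/2$. Since $D\ge\max(0,\log t-1/2)$, we get $\gamma_1\le e^{5/2}<13$, and so $X^\top\gamma\le26$. There are two cases.

- If $\|\beta\|_1\le|\varepsilon_1|/2$, the squared residual of the first observation contributes at least $m^2/(8\cdot26^2)\ge3m$ to $Q_n(\theta)$.
- If $\|\beta\|_1>|\varepsilon_1|/2$, the penalty is at least $m\sqrt{\log p}/(2a)\ge3m$.

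In either case $Q_n(\theta)\ge3m-\log2>2m$, which proves the claim.

The two conditions defining $E$ are independent of each other and of the design. The second has probability at least $1/2$ by Markov's inequality. Therefore

$$\Pr\{\mathrm{RE}(1,1/2)\text{ holds and } R(\hat\theta)-R(\theta^*)>1\}\ge\tfrac14\Pr\{|\varepsilon|\ge m_0\sqrt n\}. \tag{12}$$

Take $p=\lfloor e^{dn}\rfloor$ with $d=\min(a^{-2},576^{-2},1/C_*)$, so that $C_*\delta^2\le1$. The assumed bound and (12) give

$$\Pr\{|\varepsilon|\ge m_0\sqrt n\}\le2^{c+2}Ce^{-cdn}$$

for all large $n$. Thus $\varepsilon$ is sub-Gaussian.

For standardized $t_5$ errors, the right side of (12) is of order $n^{-5/2}$. Along $p=n^k$ with $ck>5/2$, it eventually exceeds $Cp^{-c}$, while $C_*\delta^2\to0$. ∎

### B.2 | Proof of Proposition 2

Since $|Y_i|\le kn+1\le2kn$, comparison with the feasible point $(0,n\sqrt k\,\mathbf e_1)$ gives

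$$-\log2+\frac\delta a\|\hat\theta\|_1\le Q_n(\hat\theta)\le2k+\log(n\sqrt k)+a\delta n\sqrt k.$$

Hence $\|\hat\theta\|_1\le a^2n\sqrt k+o(n)\le kn/2$ for large $n$. It follows that $X^\top\hat\gamma\le kn/2$ and $\sum_{j=2}^{k+1}|\hat\beta_j-n|\ge kn/2$. By the Cauchy–Schwarz inequality, $\|\hat\beta-\beta^0\|_2^2\ge kn^2/4$. Using $D\ge u^2/(2t^2)$ and $\Sigma\succeq I/3$, we conclude that

$$R(\hat\theta)-R(\theta^*)\ge\frac{kn^2/12}{2(kn/2)^2}=\frac1{6k}.\qquad∎$$
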